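# Graphon Neural Networks and the Minimax Rates of Smooth Graphon Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth graphons are the standard nonparametric model for network data. Since a graphon is identified only up to relabeling, estimation error is measured after the best relabeling, and this makes lower bounds difficult. We determine the minimax rate of estimating a Hölder graphon in both the $L_2$ distance and the cut distance, up to constants, for every smoothness and every edge density. The main tool is a graphon neural network whose output reveals the latent position of a node. Because the network is transferable, two graphons on which its outputs differ must be far apart under every relabeling. The results show that the known $L_2$ bound for dense graphs is optimal exactly when the Hölder exponent is at least $1/2$.

## 1 Introduction

In the graphon model, each of $n$ nodes receives a hidden uniform position $\xi_i\in[0,1]$, and nodes $i$ and $j$ are joined with probability proportional to $W(\xi_i,\xi_j)$. Graphon estimation is the problem of recovering $W$ from one such graph, usually under the assumption that $W$ is $\alpha$-Hölder (Wolfe and Olhede, 2013).

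There are two sources of error. The first is the randomness of the edges. Its effect on estimating the matrix $[W(\xi_i,\xi_j)]$ is well understood (Gao et al., 2015). The second is the randomness of the positions, which matters when the target is the function $W$ itself. For $\alpha\le1$, Klopp et al. (2017) bounded its contribution to the squared $L_2$ error by $n^{-\alpha}$. On dense graphs with $\alpha<1$, this is the largest term in their bound. To our knowledge it has remained open whether this term is necessary, and hence what the minimax rate is.

To answer this question one has to show that two similar graphons remain separated however their nodes are matched. We do so with the idea behind the graphon neural networks (WNNs) of Ruiz et al. (2020): a network with fixed parameters can be run on any graphon, and close graphons give close outputs. They use this property to transfer a trained network between graphs. We use its contrapositive. We build a family of graphons and a single WNN that computes, on each of them, a coordinate system for the latent space. Transferability then turns distances between graphons into transport costs on the line.

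**Theorem** (Minimax rates, informal). *For dense graphs drawn from an $\alpha$-Hölder graphon, the minimax squared $L_2$ error has the following order.*

| Smoothness | Minimax rate | Previous upper bound |
|---|---|---|
| $0<\alpha\le 1/3$ | $n^{-2\alpha/(1+\alpha)}$ | $n^{-\alpha}$ |
| $1/3\le\alpha\le 1/2$ | $n^{-1/2}$ | $n^{-\alpha}$ |
| $1/2\le\alpha<1$ | $n^{-\alpha}$ | $n^{-\alpha}$ |
| $\alpha\ge1$ | $n^{-1}\log n$ | $n^{-1}\log n$ |

*The minimax error in cut distance has order $n^{-\alpha}$ for $\alpha<1/2$, $n^{-1/2}\log n$ for $\alpha=1/2$, and $n^{-1/2}$ for $\alpha>1/2$.*

Section 2 reviews earlier results and Section 3 sets up the problem. Section 4 constructs the network, Section 5 states the rates, and Section 6 concludes. The proofs follow the references.

## 2 Related Work

Wolfe and Olhede (2013) proved convergence rates for Hölder graphons in the $L_2$ distance up to relabeling. Gao et al. (2015) found the minimax rate for the matrix of edge probabilities, and Xu (2018) analyzed spectral estimators of that matrix. Lower bounds for the matrix do not carry over to the graphon, because a graphon estimator need not label the observed nodes.

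The closest work is Klopp et al. (2017). With $\beta=\min\{\alpha,1\}$ and edge density parameter $\rho$, their upper bound for Hölder graphons reads, in our normalization,

$$
(n^2\rho)^{-\frac{\beta}{1+\beta}}+\frac{\log n}{n\rho}+n^{-\beta}. \tag{1}
$$

We know of no improvement of (1) and no matching lower bound. For graphons with $k$ blocks, they prove bounds that agree up to a factor $\log k$, using random sign matrices and perturbations of the block sizes. We adapt both devices. Klopp and Verzelen (2019) treat the cut distance for block graphons and for the class of all graphons. Our logarithmic lower bound uses a second moment argument of the kind developed for community detection by Banks et al. (2016).

WNNs and their transferability are due to Ruiz et al. (2020), and Levie (2023) proved Lipschitz continuity of message passing networks in the cut distance. Our first layer identifies nodes by their degrees, as in Bickel and Chen (2009). The transport estimates that we use for empirical measures are known (Dereich et al., 2013; Bobkov and Ledoux, 2020), as is the use of localized oscillating perturbations in lower bounds for transport losses (Niles-Weed and Berthet, 2022).

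## 3 Preliminary Definitions

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to positive constants. Unless stated otherwise, these depend only on the smoothness parameters $\alpha$ and $L$.

### 3.1 Graphons and graphon distances

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. A symmetric $n\times n$ matrix $M$ *induces* the kernel $W_M$ that equals $M_{ij}$ on the $(i,j)$th square of the regular $n\times n$ grid.

For a kernel $U$ on a probability space, the cut norm is $\|U\|_\square=\sup_{E,F}|\int_{E\times F}U|$. Let $\pi$ be a coupling of Lebesgue measure $\lambda$ on $[0,1]$ with itself. Two kernels $W,W'$ then define kernels on $([0,1]^2,\pi)$ by

$$
U\big((u,u'),(v,v')\big)=W(u,v),\qquad U'\big((u,u'),(v,v')\big)=W'(u',v'). \tag{2}
$$

We set
$$
\delta_2(W,W')=\inf_\pi\|U-U'\|_2,\qquad \delta_\square(W,W')=\inf_\pi\|U-U'\|_\square .
$$
These are pseudometrics, and they agree with the definitions by measure preserving relabelings (Lovász, 2012, Chapter 8).

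For probability measures $\mu,\mu'$ on $[0,1]$ and $p>0$, the transport cost $\mathcal T_p(\mu,\mu')$ is the infimum of $\mathbb E|x-x'|^p$ over couplings with $x\sim\mu$ and $x'\sim\mu'$.

### 3.2 Smooth graphon estimation

Fix $\alpha,L>0$ and put $m=\lceil\alpha\rceil-1$. The class $\mathcal W(\alpha,L)$ consists of the graphons whose partial derivatives of orders $1,\dots,m$ are bounded by $L$, and whose partial derivatives $g$ of order $m$ satisfy
$$
|g(u,v)-g(u',v')|\le L\big(|u-u'|^{\alpha-m}+|v-v'|^{\alpha-m}\big).
$$
With $\beta=\min\{\alpha,1\}$, every such graphon obeys

$$
|W(u,v)-W(u',v')|\le L\big(|u-u'|^\beta+|v-v'|^\beta\big). \tag{3}
$$

Let $n\ge2$ and $0<\rho\le1$. Draw independent uniform points $\xi_1,\dots,\xi_n$ and put $S_{ij}=W(\xi_i,\xi_j)$. We observe only the adjacency matrix $A$ of a simple graph, whose entries $A_{ij}$, $i<j$, are conditionally independent Bernoulli variables with means $\rho S_{ij}$. Its law is denoted $P_W$. The minimax risks are

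$$
R_2=\inf_{\widehat W}\sup_{W\in\mathcal W(\alpha,L)}\mathbb E\,\delta_2^2(\widehat W,W),\qquad
R_\square=\inf_{\widehat W}\sup_{W\in\mathcal W(\alpha,L)}\mathbb E\,\delta_\square(\widehat W,W).
$$

An estimator $\widehat W$ maps $A$ to a bounded symmetric kernel. It may depend on $\alpha$, $L$ and $\rho$.

### 3.3 Graphon neural networks

A kernel $U$ on a probability space $(\Omega,\pi)$ has the shift operator $(T_Ug)(\omega)=\int U(\omega,\omega')g(\omega')\,d\pi(\omega')$. A WNN alternates polynomials in $T_U$ with pointwise nonlinearities. We need only two layers and the constant input, but we allow each feature its own activation:

$$
\Phi(U)=\Big(T_U1,\;T_U\sigma_1(T_U1),\;\dots,\;T_U\sigma_d(T_U1)\Big). \tag{4}
$$

Here $\sigma_1,\dots,\sigma_d$ are bounded Lipschitz functions that do not depend on $U$. The output is a function from $\Omega$ to $\mathbb R^{d+1}$.

## 4 Graphon Neural Networks as Coordinate Maps

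In this section $0<\alpha<1$.

### 4.1 One kernel as a generating model for graphons

By the embedding theorem of Assouad (1983), there are $d=d(\alpha)$ and a map $w:[0,1]\to\mathbb R^d$ with

$$
|w(x)-w(x')|\asymp|x-x'|^\alpha\qquad\text{for all }x,x'. \tag{5}
$$

Translate $w$ so that $\int_0^1w=0$. For $1\le s\le d$, let $\chi_s(x)=2\sin(4\pi sx)$ on $[0,1/2]$ and $\chi_s=0$ on the rest of $\mathbb R$. These functions are Lipschitz and orthonormal, and they have integral zero. For a small constant $a_0>0$, define

$$
V(x,y)=\frac12+a_0\Big(x+y-1+\sum_{s=1}^d\big[w_s(x)\chi_s(y)+\chi_s(x)w_s(y)\big]\Big). \tag{6}
$$

We generate graphons from $V$ by changing the distribution of the latent positions.

**Assumption 1.** The measurable function $f:[0,1]\to[-1/2,1/2]$ vanishes on $[0,1/2]$ and is orthogonal to $1,x,w_1,\dots,w_d$.

For such an $f$, let $\mu_f$ be the probability measure with density $1+f$, let $Q_f$ be its quantile function, and put
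$$
W^f(u,v)=V\big(Q_f(u),Q_f(v)\big).
$$
Sampling from $W^f$ is the same as sampling from $V$ with positions drawn from $\mu_f$.

### 4.2 Measuring graphon distances with WNNs

Choose the activations in (4) to be

$$
\sigma_s(z)=\chi_s\Big(\frac12+\frac{z-1/2}{a_0}\Big). \tag{7}
$$

The first layer reads the position $x$ from the degree. The activations turn it into the signals $\chi_s(x)$, and the second layer uses these to extract $w_s(x)$. This leads to the following theorem.

**Theorem 1** (Graphon distances are transport costs). *Let $0<\alpha<1$ and let $a_0=a_0(\alpha,L)$ be sufficiently small. If $f$ and $f'$ satisfy Assumption 1, then $W^f,W^{f'}\in\mathcal W(\alpha,L)$ and*

$$
\delta_2^2(W^f,W^{f'})\asymp\mathcal T_{2\alpha}(\mu_f,\mu_{f'}),\qquad
\delta_\square(W^f,W^{f'})\asymp\mathcal T_{\alpha}(\mu_f,\mu_{f'}).
$$

*Moreover, $\mathrm{KL}(P_{W^f}\,\|\,P_{W^{f'}})\le2n\|f-f'\|_2^2$.*

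Theorem 1 makes graphon estimation at least as hard as estimating $\mu_f$ in transport cost from $n$ samples. Both layers are used. The degree registers a displacement of size $t$ as a change of order $t$, while the second layer registers it as a change of order $t^\alpha$.

## 5 Minimax Rates of Graphon Estimation

The first main result concerns the $L_2$ distance.

**Theorem 2** ($L_2$ rate). *Let $\alpha,L>0$ and $\beta=\min\{\alpha,1\}$. For all $n\ge2$ and $0<\rho\le1$,*

$$
R_2\asymp\min\Big\{1,\;(n^2\rho)^{-\frac{\beta}{1+\beta}}+\frac{\log(2+n\rho)}{n\rho}+n^{-\max\{\beta,1/2\}}\Big\}.
$$

The first term is the cost of learning the values of $W$, and the second is the cost of not knowing which node has which position. The third comes from the sampling of positions, and it does not depend on $\rho$.

The exponent of the third term has a simple explanation. A sample determines the mass of an interval only up to $t\asymp n^{-1/2}$. Such a discrepancy can be repaired by moving every point a distance $t$, at cost $t^{2\alpha}$, or by moving mass $t$ a constant distance, at cost $t$. The bound (1) corresponds to the first option. The second is cheaper when $\alpha<1/2$, and Theorem 1 shows that no relabeling does better than both.

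To state the second main result, define for $0<p\le2$

$$
\tau_n(p)=\begin{cases}n^{-p},&p<1/2,\\ n^{-1/2}\log n,&p=1/2,\\ n^{-1/2},&1/2<p\le1,\\ n^{-p/2},&1<p\le2.\end{cases}
$$

**Theorem 3** (Cut rate). *Under the hypotheses of Theorem 2,*

$$
R_\square\asymp\min\big\{1,\;(n\rho)^{-1/2}+\tau_n(\beta)\big\}.
$$

*If $n\rho\ge1$, the kernel induced by $A/\rho$ attains this rate.*

Thus, in cut distance, smoothing the observed graph cannot improve the worst-case rate. The graphons $W^f$ have bounded rank and strictly increasing degree functions, so the sampling terms in Theorems 2 and 3 arise even for graphons with these two properties.

The proof of Theorem 2 also closes the logarithmic gap for block models. Let $\mathcal W[k]$ be the set of graphons that are constant on the products of the classes of some partition of $[0,1]$ into at most $k$ measurable sets.

**Corollary 1** (Block models). *For $2\le k\le n$ and $0<\rho\le1$, with absolute constants,*

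$$
\inf_{\widehat W}\sup_{W\in\mathcal W[k]}\mathbb E\,\delta_2^2(\widehat W,W)\asymp\min\Big\{1,\;\frac{k^2}{n^2\rho}+\frac{\log k}{n\rho}+\sqrt{\frac kn}\Big\}.
$$

## 6 Conclusions

A transferable network gives lower bounds on graphon distances that hold for all relabelings at once. We used one such network to find the minimax rates of Hölder graphon estimation in the $L_2$ and cut distances. The estimator behind Theorem 2 is an exhaustive search, and we make no claim about the best $L_2$ rate attainable in polynomial time. Latent spaces of higher dimension are also left for future work.

## Broader Impact

This work is theoretical. Its lower bounds limit what can be guaranteed about a population from a single observed network, even if the edge probabilities between the sampled nodes are known exactly.

## Proof of Theorem 1

We first prove transferability in the form needed here. Since the filters in (4) have degree one, no spectral assumption is required.

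**Proposition 1.** *Let $U,U'$ be symmetric $[0,1]$-valued kernels on one probability space. Then*
$$
\|\Phi(U)-\Phi(U')\|_{L_2}\le C\|U-U'\|_2,\qquad \|\Phi(U)-\Phi(U')\|_{L_1}\le C\|U-U'\|_\square,
$$
*where $C$ depends only on the activations.*

*Proof.* Put $e_2=\|U-U'\|_2$ and $e_1=4\|U-U'\|_\square$. For $p\in\{1,2\}$ and bounded $g$, we have $\|(T_U-T_{U'})g\|_p\le e_p\|g\|_\infty$. For $p=2$ this is Cauchy–Schwarz. For $p=1$, pair with a test function bounded by 1 and split both functions into positive and negative parts.

Since $T_{U'}$ is a contraction on $L_p$,
$$
\|T_Ug-T_{U'}g'\|_p\le e_p\|g\|_\infty+\|g-g'\|_p .
$$
Taking $g=g'=1$ bounds the difference in the first coordinate by $e_p$. Taking $g=\sigma_s(T_U1)$ and $g'=\sigma_s(T_{U'}1)$ bounds the others by $(\|\sigma_s\|_\infty+\mathrm{Lip}\,\sigma_s)\,e_p$. ∎

*Proof of Theorem 1.* The kernel multiplying $a_0$ in (6) is bounded and $\alpha$-Hölder. The map $Q_f$ is a 2-Lipschitz bijection of $[0,1]$ because $1+f\ge1/2$. Hence $W^f\in\mathcal W(\alpha,L)$ for small $a_0$, uniformly in $f$.

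The law $P_{W^f}$ is obtained from $\mu_f^{\otimes n}$ by a randomization that does not depend on $f$. Therefore
$$
\mathrm{KL}(P_{W^f}\|P_{W^{f'}})\le n\,\mathrm{KL}(\mu_f\|\mu_{f'})\le n\int\frac{(f-f')^2}{1+f'}\le2n\|f-f'\|_2^2 .
$$

Fix a coupling $\pi$ and let $U,U'$ be the kernels (2) for $W^f,W^{f'}$. Put $x=Q_f(u)$ and $x'=Q_{f'}(u')$. As $\pi$ varies, $(x,x')$ ranges over all couplings of $\mu_f$ and $\mu_{f'}$. Hölder continuity of $V$ gives
$$
\|U-U'\|_2^2\lesssim\mathbb E|x-x'|^{2\alpha},\qquad \|U-U'\|_\square\le\|U-U'\|_1\lesssim\mathbb E|x-x'|^\alpha .
$$
This proves the upper bounds.

For the lower bounds we compute the output of the network. By Assumption 1, the functions $y-1/2$, $w_s(y)$ and $\chi_s(y)$ all have mean zero under $\mu_f$. Thus
$$
T_U1=\tfrac12+a_0\big(x-\tfrac12\big),
$$
and (7) gives $\sigma_s(T_U1)=\chi_s(x)$. On the support of $\chi_s$, the measure $\mu_f$ is Lebesgue measure. By orthonormality,
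$$
T_U\sigma_s(T_U1)=\int_0^1V(x,y)\chi_s(y)\,dy=a_0\big(w_s(x)+r_s(x)\big),
$$
where
$$
r_s(x)=\int_0^1y\chi_s(y)\,dy+\sum_{j=1}^d\chi_j(x)\int_0^1w_j\chi_s
$$
is Lipschitz and does not depend on $f$.

It follows that $\Phi(U)=Y(x)$ and $\Phi(U')=Y(x')$ for the same map
$$
Y(x)=\Big(\tfrac12+a_0\big(x-\tfrac12\big),\;a_0\big(w(x)+r(x)\big)\Big).
$$
The first coordinate of $Y$ controls $|x-x'|$, and hence $|r(x)-r(x')|$. Together with (5), this gives
$$
|x-x'|^\alpha\lesssim|w(x)-w(x')|\lesssim|Y(x)-Y(x')| .
$$
Proposition 1 now yields $\mathbb E|x-x'|^{2\alpha}\lesssim\|U-U'\|_2^2$ and $\mathbb E|x-x'|^\alpha\lesssim\|U-U'\|_\square$. Take the infimum over $\pi$. ∎

## Proof of Theorem 2

Propositions 2 and 3 give the upper bound, and Propositions 4 to 6 give the lower bound. The first two are variants of known estimates (Dereich et al., 2013; Klopp et al., 2017), and we include their short proofs.

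**Proposition 2.** *For $W\in\mathcal W(\alpha,L)$,*
$$
\mathbb E\,\delta_2^2(W_S,W)\lesssim\tau_n(2\beta),\qquad \mathbb E\,\delta_\square(W_S,W)\lesssim\tau_n(\beta).
$$

*Proof.* Let $\nu$ be the empirical measure of the $\xi_i$. A coupling of $\nu$ and $\lambda$ gives a coupling of $\lambda$ with itself, by spreading the atom at $\xi_i$ uniformly over the $i$th grid interval. By (3),
$$
\delta_2^2(W_S,W)\le4L^2\,\mathcal T_{2\beta}(\nu,\lambda),\qquad \delta_\square(W_S,W)\le2L\,\mathcal T_\beta(\nu,\lambda).
$$
It remains to show $\mathbb E\,\mathcal T_p(\nu,\lambda)\le C_p\tau_n(p)$.

For $1<p\le2$, match the $i$th order statistic with the $i$th grid interval. Its variance is at most $1/(4n)$, and its mean $i/(n+1)$ lies in that interval. The mean squared displacement is thus at most $2/n$, and Jensen's inequality gives the claim.

For $p\le1$, let $J=\lceil\log_2n\rceil$. For $j=J,J-1,\dots,0$ in turn, match as much of the remaining mass as possible inside each dyadic interval $I$ of length $2^{-j}$. The mass left after stage $j$ is $\frac12\sum_I|\nu(I)-\lambda(I)|$, whose expectation is at most $\frac12\sqrt{2^j/n}$. Mass matched at stage $j$ moves at most $2^{-j}$. Hence
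$$
\mathbb E\,\mathcal T_p(\nu,\lambda)\le2^{-Jp}+n^{-1/2}\sum_{j=1}^J2^{j(1/2-p)}\le C_p\tau_n(p). \qquad∎
$$

**Proposition 3.** *For each integer $k\ge1$ there is a matrix estimator $\widehat M$ such that, for all $W\in\mathcal W(\alpha,L)$,*
$$
\mathbb E\|W_{\widehat M}-W_S\|_2^2\lesssim k^{-2\beta}+\frac{k^2}{n^2\rho}+\frac{\log(2k)}{n\rho}.
$$

*Proof.* Consider the symmetric $k\times k$ matrices $G$ with entries in $[0,1]\cap k^{-\beta}\mathbb Z$ whose horizontally or vertically adjacent entries differ by at most $(L+1)k^{-\beta}$. There are at most $(k+1)(2L+3)^{k^2}$ of them. Let $\mathcal M$ be the set of matrices $M_{ij}=G_{z_iz_j}$ with $z\in\{1,\dots,k\}^n$. Then $\log|\mathcal M|\lesssim k^2+n\log k$.

Condition on $\xi$. Evaluate $W$ on the regular $k$-point grid, round down, and assign each node to the grid interval containing its position. By (3), this gives $M^*\in\mathcal M$ with $|M^*_{ij}-S_{ij}|\le(2L+1)k^{-\beta}$.

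In the rest of this proof, matrix norms and inner products are sums over $i<j$. Put $Z=A-\rho S$. Since $e^t-1-t\le t^2$ for $|t|\le1$,

$$
\mathbb E\,e^{\langle Z,D\rangle}\le e^{\rho\|D\|^2}\qquad\text{whenever }\max_{i<j}|D_{ij}|\le1. \tag{8}
$$

Let $\widehat M$ minimize $\|A-\rho M\|$ over $\mathcal M$. Then
$$
\rho\|\widehat M-S\|^2\le\rho\|M^*-S\|^2+2\langle Z,\widehat M-S\rangle-2\langle Z,M^*-S\rangle ,
$$
and the last term has mean zero. Apply (8) to $D=(M-S)/4$, sum over $M$, and use Jensen's inequality to get
$$
\mathbb E\max_{M\in\mathcal M}\Big(\langle Z,M-S\rangle-\frac\rho4\|M-S\|^2\Big)\le4\log|\mathcal M|.
$$
Therefore $\mathbb E\|\widehat M-S\|^2\le2\|M^*-S\|^2+16\rho^{-1}\log|\mathcal M|$. Multiply by $2/n^2$ and add $1/n$ for the diagonal squares. ∎

**Proposition 4** (Testing bounds). *Let $\delta$ be $\delta_2$ or $\delta_\square$. In each of the following cases, every estimator satisfies $\max_W\mathbb E\,\delta(\widehat W,W)\ge cs$, where the maximum is over the given graphons and $c>0$ is absolute.*

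1. *There are two graphons at distance at least $s$ whose laws have divergence $\mathrm{KL}\le1$.*
2. *There are $N\ge16$ graphons at pairwise distance at least $s$, and a law $P_0$ with $\mathrm{KL}(P_W\|P_0)\le\frac14\log N$ for each of them.*
3. *There are graphons $W_\varepsilon$ indexed by all sign vectors $\varepsilon=(\varepsilon_I)$ on a finite set, and weights $s_I\ge0$ with sum $s$, such that $\delta(W_\varepsilon,W_{\varepsilon'})\ge\sum_{I:\varepsilon_I\ne\varepsilon'_I}s_I$. Laws whose indices differ in one sign have $\mathrm{KL}\le1$.*

*Proof.* These are the lemmas of Le Cam, Fano and Assouad (Tsybakov, 2009, Chapter 2). In case 3, replace the estimator by a nearest $W_\varepsilon$, which at most doubles its error, and apply the two-point testing bound to each sign. ∎

The next proposition supplies perturbations for Theorem 1. Let $0<\alpha<1$ and $b=d+4$, and let $\mathcal I_j$ be the partition of $[1/2,1]$ into $b^j$ equal intervals.

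**Proposition 5.** *There are mutually orthogonal functions $h_I$, for $I\in\bigcup_{j\ge0}\mathcal I_j$, such that $h_I$ is supported in $I$, is orthogonal to $1,x,w_1,\dots,w_d$, and satisfies*
$$
\|h_I\|_\infty=1,\qquad \mathrm{Lip}\,h_I\le\frac{2b}{|I|},\qquad \frac{|I|}{8b}\le\|h_I\|_2^2\le|I| .
$$

*Proof.* The continuous functions that vanish outside the interior of $I$ and are affine on each of its $b$ children form a space of dimension $b-1=d+3$. Some nonzero member satisfies the $d+2$ orthogonality conditions. Normalize it to have supremum norm 1. The Lipschitz bound follows, and it implies $|h_I|\ge1/2$ on an interval of length $|I|/(2b)$.

If $I'\subsetneq I$, then $h_I$ is affine on $I'$ and so is orthogonal to $h_{I'}$. Intervals that are not nested have disjoint interiors. ∎

The last proposition handles the randomness of the edges. Let $\psi:\mathbb R\to[-1,1]$ vanish outside $(0,1)$, with $\int\psi=0$ and $\|\psi\|_2>0$. For $1\le r\le k$, put $\psi_r(u)=\psi(ku-r+1)$. For a symmetric $k\times k$ sign matrix $B$ and $0<a\le1$, define

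$$
K_B(u,v)=\sum_{r,s}B_{rs}\psi_r(u)\psi_s(v),\qquad W_{B,a}=\frac{1+aK_B}2 . \tag{9}
$$

**Proposition 6.** *There are $k_0,\theta,c>0$, depending only on $\psi$, with the following property. If $k\ge k_0$ and*
$$
\rho a^2\le\theta\max\Big\{\frac{k^2}{n^2},\frac{\log k}{2n}\Big\},
$$
*then every estimator has $\max_B\mathbb E\,\delta_2^2(\widehat W,W_{B,a})\ge ca^2$.*

*Proof.* Put $\eta=\|\psi\|_2^4/2$, so that $\|K_B\|_2^2=2\eta$, and let $\theta=\eta^2/64$. We verify case 2 of Proposition 4, enlarging $k_0$ as needed.

*Separation.* Under a coupling $\pi$, the inner product of $K_B$ and $K_{B'}$ is
$$
k^{-2}\langle B,XB'X^\top\rangle,\qquad X_{rr'}=k\int\psi_r(u)\psi_{r'}(u')\,d\pi .
$$
The entries $|X_{rr'}|$ are dominated by those of a doubly stochastic matrix. By Birkhoff's theorem, $X$ is a convex combination of signed permutation matrices.

Call $B$ and $B'$ *close* if $\langle B,X_1B'X_2^\top\rangle>\eta k^2$ for some signed permutation matrices $X_1,X_2$. If they are not close, bilinearity bounds the inner product above by $\eta$ for every $\pi$. In that case
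$$
\delta_2^2(W_{B,a},W_{B',a})\ge\frac{a^2}4(4\eta-2\eta)=\frac{a^2\eta}2 .
$$

By Hoeffding's inequality, a uniformly random $B$ is close to a given $B'$ with probability at most $(2^kk!)^2e^{-\eta^2k^2/4}$. It also satisfies $\|B\|_{\rm op}\le C_0\sqrt k$ with probability at least $1/2$, for an absolute constant $C_0$ (Vershynin, 2018, Section 4.4). For $k\ge k_0$, greedy selection therefore gives at least $e^{\eta^2k^2/8}\ge16$ matrices with this norm bound, no two of them close.

*Divergence.* Let $P_0$ be the law for the constant graphon $1/2$. It suffices to prove $\mathrm{KL}(P_{W_{B,a}}\|P_0)\le2\theta k^2$ for each selected $B$.

Let $\xi'$ be an independent copy of $\xi$ and put $\gamma=\rho a^2/(2-\rho)\le\rho a^2$. The divergence is at most the logarithm of the second moment of the likelihood ratio. Computing that moment edge by edge gives

$$
e^{\mathrm{KL}}\le\mathbb E\prod_{i<j}\big(1+\gamma K_B(\xi_i,\xi_j)K_B(\xi_i',\xi_j')\big). \tag{10}
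$$

Put $\ell=\frac12\log k$. If $k^2\ge n\ell$, then (10) gives $\mathrm{KL}\le\gamma n^2\le\theta k^2$. Assume from now on that $k^2<n\ell$, so that $\gamma\le\theta\ell/n$.

Define the $k\times k$ matrix $N$ and the quadratic form $q$ by
$$
N_{rr'}=\sum_i\psi_r(\xi_i)\psi_{r'}(\xi_i'),\qquad q(N)=\langle N,BNB\rangle .
$$
Then $q(N)=\sum_{i,j}K_B(\xi_i,\xi_j)K_B(\xi'_i,\xi'_j)$. The terms with $i=j$ total at least $-n$, so

$$
e^{\mathrm{KL}}\le e^{\gamma n/2}\,\mathbb E\,e^{\gamma q(N)/2}. \tag{11}
$$

Let $v=C_0^2k\ell/n$. For $k\ge k_0$ we have $v\le C_0^2\ell^2/k\le1$. Write $N=N'+N''$, where $N'$ is $N$ with its entries clipped to $[-\ell/v,\ell/v]$. Since $\sum|N_{rr'}|\le n$, the entries of $B(N+N')B$ are at most $2n$ in absolute value. Hence
$$
q(N)=q(N')+\langle N'',B(N+N')B\rangle\le C_0^2k\sum(N'_{rr'})^2+2n\sum|N''_{rr'}| .
$$
Equivalently,

$$
\frac{\ell}{2n}\,q(N)\le\sum_{r,r'}H(N_{rr'}),\qquad H(x)=\max_{|t|\le\ell}\Big(tx-\frac{t^2}{2v}\Big). \tag{12}
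$$

The average of $tx-t^2/(2v)$ over the interval of radius $\sqrt v$ around the maximizer is $H(x)-1/6$. By Jensen's inequality,

$$
e^{H(x)}\le\frac{e^{1/6}}{2\sqrt v}\int_{|t|\le\ell+1}e^{tx-t^2/(2v)}\,dt . \tag{13}
$$

Each node independently adds, to one uniformly chosen entry of $N$, a centered variable bounded by 1. So for $|t_{rr'}|\le\ell+1$,

$$
\mathbb E\exp\Big(\sum t_{rr'}N_{rr'}\Big)\le\exp\Big(\frac{ne^{\ell+1}}{2k^2}\sum t_{rr'}^2\Big)\le\exp\Big(\sum\frac{t_{rr'}^2}{4v}\Big). \tag{14}
$$

The last step holds because $2eC_0^2\ell\le\sqrt k$ for $k\ge k_0$.

Apply (13) to each entry in (12), take expectations using (14), and evaluate the Gaussian integrals. This gives
$$
\mathbb E\,e^{\ell q(N)/(2n)}\le\big(e^{1/6}\sqrt\pi\big)^{k^2}\le e^{k^2}.
$$
Since $\gamma n/\ell\le\theta\le1$, Jensen's inequality gives $\mathbb E\,e^{\gamma q(N)/2}\le e^{\theta k^2}$. By (11), $\mathrm{KL}\le\theta\ell/2+\theta k^2\le2\theta k^2$. ∎

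*Proof of Theorem 2.* For the upper bound, the constant estimator has risk at most 1, which suffices when $n\rho<1$. If $n\rho\ge1$, apply Proposition 3 with
$$
k=\Big\lceil\min\big\{(n^2\rho)^{1/(2+2\beta)},\,(n\rho)^{1/(2\beta)}\big\}\Big\rceil .
$$
Its bound is then at most a constant times the first two terms of the theorem. By the triangle inequality and Proposition 2, passing from $W_S$ to $W$ adds a multiple of $\tau_n(2\beta)$. For $\beta>1/4$ this is the third term. For $\beta\le1/4$,
$$
\tau_n(2\beta)\lesssim n^{-2\beta}\log n\lesssim(n^2\rho)^{-\beta/(1+\beta)},
$$
so it is absorbed in the first.

For the lower bound, it suffices to obtain each of the three terms, truncated at 1, separately.

Fix a smooth $\psi$ with compact support in $(0,1)$. The derivatives of $K_B$ of order $j\le m+1$ are $O(k^j)$. Its derivatives of order $m$ therefore change by $O(k^m\min\{1,kt\})=O(k^\alpha t^{\alpha-m})$ over a distance $t$. Thus $W_{B,a}\in\mathcal W(\alpha,L)$ whenever $a\le c_1k^{-\alpha}$, for a constant $c_1\in(0,1]$. Proposition 6 gives

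$$
R_2\gtrsim\min\Big\{k^{-2\alpha},\;\frac{k^2}{n^2\rho}+\frac{\log k}{n\rho}\Big\}\qquad\text{for all }k\ge k_0. \tag{15}
$$

First take $k=\max\{k_0,\lceil(2+n\rho)^{1/(4\alpha)}\rceil\}$. Then $k^{-2\alpha}\gtrsim(2+n\rho)^{-1/2}$ and $\log k\gtrsim\log(2+n\rho)$, so
$$
R_2\gtrsim\min\Big\{1,\frac{\log(2+n\rho)}{n\rho}\Big\}.
$$
If $\alpha\ge1$, the other two terms are at most $1/(n\rho)$ and the proof is complete.

Now let $\alpha<1$. Taking $k=\max\{k_0,\lceil(n^2\rho)^{1/(2+2\alpha)}\rceil\}$ in (15) gives
$$
R_2\gtrsim\min\big\{1,(n^2\rho)^{-\alpha/(1+\alpha)}\big\}.
$$

For the third term, let $h=h_{[1/2,1]}$, $f=h/(2\sqrt n)$ and $f'=0$. Both satisfy Assumption 1, and by Theorem 1 the divergence between the two laws is at most $1/2$. For every coupling of $x\sim\mu_f$ and $x'\sim\lambda$,
$$
\frac{\|h\|_2^2}{2\sqrt n}=\mathbb E\big[h(x)-h(x')\big]\le\mathrm{Lip}(h)\,\mathbb E|x-x'| .
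$$
Hence $\mathbb E|x-x'|\gtrsim n^{-1/2}$. If $2\alpha\le1$, use $|x-x'|^{2\alpha}\ge|x-x'|$. If $2\alpha>1$, use Jensen's inequality. In both cases
$$
\mathcal T_{2\alpha}(\mu_f,\lambda)\gtrsim n^{-\max\{\alpha,1/2\}} .
$$
Theorem 1 and case 1 of Proposition 4 give $R_2\gtrsim n^{-\max\{\alpha,1/2\}}$. ∎

## Proof of Theorem 3

*Upper bound.* If $n\rho<1$, use the constant estimator. Otherwise let $t=(n\rho)^{-1/2}\le1$.

The cut norm of a step kernel is attained on unions of steps. Therefore
$$
\|W_{A/\rho}-W_S\|_\square\le\frac1n+\frac2{n^2\rho}\max_D\langle Z,D\rangle,
$$
where $D$ ranges over a fixed set of at most $2\cdot4^n$ arrays $(D_{ij})_{i<j}$ with entries in $[-1,1]$. Applying (8) to $tD$ gives
$$
\mathbb E\max_D\langle Z,D\rangle\le\frac{\log(2\cdot4^n)}t+t\rho n^2\lesssim n^{3/2}\rho^{1/2}.
$$
Together with Proposition 2, this yields $\mathbb E\,\delta_\square(W_{A/\rho},W)\lesssim(n\rho)^{-1/2}+\tau_n(\beta)$.

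*Lower bound from the edges.* Use (9) with the smooth $\psi$ above, $k=1$, $B=1$ and $a=\min\{c_1,(2n\rho)^{-1/2}\}$. This graphon lies in $\mathcal W(\alpha,L)$. Testing on $\{\psi>0\}^2$ shows that its cut distance from the constant $1/2$ is at least $a\|\psi\|_1^2/8$.

The variables $\zeta_i=\psi(\xi_i)\psi(\xi_i')$ are independent, centered and bounded by 1. Let $g$ be an independent standard Gaussian. Since $\gamma n\le1/2$, inequality (10) and Hoeffding's lemma give
$$
e^{\mathrm{KL}}\le\mathbb E\,e^{\frac\gamma2(\sum_i\zeta_i)^2}=\mathbb E\,e^{\sqrt\gamma\,g\sum_i\zeta_i}\le\mathbb E\,e^{\gamma ng^2/2}\le\sqrt2 .
$$
Case 1 of Proposition 4 gives $R_\square\gtrsim\min\{1,(n\rho)^{-1/2}\}$. This settles $\alpha\ge1$.

*Lower bound from the positions.* Let $\alpha<1$, $J=\lfloor\log_bn\rfloor$ and $t_j=\frac14\sqrt{b^j/n}$. For a sign vector $\varepsilon$, put
$$
f_\varepsilon=\sum_{j=0}^Jt_j\sum_{I\in\mathcal I_j}\varepsilon_Ih_I .
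$$
Since $b\ge4$, we have $\sum_jt_j\le1/2$, so $f_\varepsilon$ satisfies Assumption 1. By Theorem 1, changing the sign of one $I\in\mathcal I_j$ gives divergence at most $8nt_j^2|I|=1/4$.

For two sign vectors, consider the test function
$$
\varphi=\sum_{j=0}^J\sum_{I\in\mathcal I_j}\frac{\varepsilon_I-\varepsilon_I'}2\,|I|^\alpha h_I .
$$
Its part at level $j$ is bounded by $b^{-j\alpha}$ and has Lipschitz constant $O(b^{j(1-\alpha)})$. Because $0<\alpha<1$,
$$
|\varphi(x)-\varphi(x')|\lesssim\sum_{j\ge0}b^{-j\alpha}\min\{1,b^j|x-x'|\}\lesssim|x-x'|^\alpha .
$$
Theorem 1 and the orthogonality of the $h_I$ now give
$$
\delta_\square(W^{f_\varepsilon},W^{f_{\varepsilon'}})\gtrsim\mathcal T_\alpha(\mu_{f_\varepsilon},\mu_{f_{\varepsilon'}})\gtrsim\int\varphi\,(f_\varepsilon-f_{\varepsilon'})\gtrsim\sum_{j=0}^J\ \sum_{I\in\mathcal I_j:\ \varepsilon_I\ne\varepsilon_I'}t_j|I|^{1+\alpha}.
$$
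By case 3 of Proposition 4,
$$
R_\square\gtrsim\sum_{j=0}^Jt_jb^{-j\alpha}\asymp n^{-1/2}\sum_{j=0}^Jb^{j(1/2-\alpha)}\asymp\tau_n(\alpha). \qquad∎
$$

## Proof of Corollary 1

Klopp et al. (2017) prove the stated upper bound, and the stated lower bound with $\log k$ replaced by 1. It remains to prove the lower bound $\min\{1,\log k/(n\rho)\}$.

Take $\psi=1$ on $(0,1/2]$ and $\psi=-1$ on $(1/2,1)$. With $\lfloor k/2\rfloor$ in place of $k$, the graphons (9) lie in $\mathcal W[k]$, up to null sets, for every $a\le1$. For $k\ge2k_0$, Proposition 6 gives the required bound. For $k<2k_0$, the factor $\log k$ is bounded and the lower bound of Klopp et al. suffices. ∎
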